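# Optimal PAC Bounds for Data-Driven Reachability and Support Estimation with Kernelized Christoffel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachable set, or the support of a random variable, can be estimated from independent samples by a sublevel set of a kernelized empirical inverse Christoffel function. Devonport, Yang, El Ghaoui, and Arcak certified this estimator by a PAC-Bayes bound, without an a priori sample size or a guarantee of termination. We determine its sample complexity. For every kernel, $(d+\sqrt{2d\log(1/\delta)}+\log(1/\delta))/\epsilon$ samples suffice, where $d$ is a leave-one-out dimension that is finite for all continuous kernels on compact domains. For every nondegenerate kernel, $(d+\log(1/\delta))/(66\epsilon)$ samples are necessary. We also give an anytime algorithm that stops within a constant factor of this sample size. Its certificate is the sample compression bound of Campi and Garatti, with the compression size replaced by a count that can be smaller by an unbounded factor. For the exponential kernel in $n$ dimensions, the certified error after $N$ samples improves from order at least $N^{-1/(n+1)}$ to order $1/N$.

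## 1. Introduction

The safety of an uncertain dynamical system is often established through its reachable set. When the system is available only as a simulator or an experiment, this set must be estimated from sampled trajectories. The natural guarantee is then Probably Approximately Correct (PAC): with confidence $1-\delta$, the estimate misses at most a fraction $\epsilon$ of future trajectories. Since trajectories are costly, it matters how many such a guarantee requires.

Sublevel sets of empirical inverse Christoffel functions [2] and of their kernelized versions [3] suit this task, because they follow nonconvex shapes and need only linear algebra. The main theorem of Devonport *et al.* [1] concerns the kernelized estimator at a prescribed threshold $\eta$. It provides a PAC-Bayes certificate that holds at all iterations of a batch sampling algorithm. That algorithm stops if a certain Kullback-Leibler (KL) divergence grows sublinearly, a condition that [1] leaves for future study. No sample size is given in advance.

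Later work has used other means of certification. Tebjou *et al.* [4] choose the threshold by conformal prediction. About $\log(1/\delta)/\epsilon$ calibration samples then suffice, but the guarantee does not control the threshold. The holdout method [5, 6] counts errors on fresh data. Pick-to-Learn [7] selects a subsample whose estimate covers the remaining data, and applies the compression bound of Campi and Garatti [8], which is tight for its class [9]. These methods do not say how many samples are needed before the level-$\eta$ set is accurate.

This paper answers that question and strengthens the certificate. Theorem 3.7 gives upper and lower bounds on the sample complexity that agree up to an absolute constant for each nondegenerate kernel. Theorem 3.2 is an anytime bound of the same form as that of [1], for the same estimator, with termination after the optimal order of samples. Its certificate comes from repeatedly deleting a sample that is covered by the other remaining samples, and counting the survivors. The order of deletion may be chosen after seeing the data. The count can always be made at most the Pick-to-Learn compression size for this estimator.

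The closest results in learning theory are the following. Hanneke [10] obtains rates without logarithmic factors for consistent monotone rules that take values in a Vapnik-Chervonenkis (VC) class or come from a compression scheme. Our estimator need not satisfy these hypotheses. Aden-Ali *et al.* [11] convert leave-one-out bounds into PAC bounds. Combined with the dimension bounds proved here, their theorem would give the order of our a priori upper bound, with a larger constant. It gives neither the lower bound nor the data-dependent certificate.

Averaging over subsamples, as we do below, is familiar from compression theory [8, 12, 13]. There, a covered sample leaves the estimate unchanged, whereas here it generally enlarges the estimate. Our key step, Lemma 3.3, shows that monotonicity can replace this stability at no loss in the bound.

### 1.1. List of Symbols

| symbol | definition |
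|---|---|
| $\mathcal X$, $P_X$ | compact domain in $\mathbb R^n$; distribution of the samples |
| $k$, $K_D$, $\mathcal H$ | kernel; Gramian on the list $D$; reproducing kernel Hilbert space |
| $\sigma_0^2$, $\eta$, $\omega$ | noise parameter; threshold; $\omega=1+\sigma_0^2/\eta$ |
| $c(D)$, $r(D)$ | estimate built from $D$; its risk $1-P_X(c(D))$ |
| $s(D)$, $d_\eta$ | size of a smallest core; leave-one-out dimension |
| $D_{ber}(q\Vert p)$ | $q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$ |

## 2. Preliminaries

### 2.1. Probabilistic Reachability and Estimation of Support

Let $\Phi$ be the state transition function of a system. A random initial state $X_0$ and a random disturbance $U$ induce the random final state $X=\Phi(t_1;t_0,X_0,U)$. Estimating the reachable set from simulations thus amounts to estimating the support of $X$ from independent and identically distributed (iid) samples. We assume nothing about $P_X$ except that it is carried by $\mathcal X$.

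**Problem 1.** Given $\epsilon,\delta\in(0,1)$, use iid samples $D=(x_1,\dots,x_N)$ to construct a set $c(D)$ such that, for every $P_X$,
$$\mathbb P\big(r(D)\le\epsilon\big)\ge1-\delta. \tag{2.1}$$

### 2.2. Christoffel Functions

Fix a measurable positive semidefinite kernel $k$ and parameters $\sigma_0^2,\eta>0$. For a finite list $D$, in which repetitions are allowed, let $k_D(x)=(k(x_a,x))_a$ and define
$$\kappa_D^{-1}(x)=k(x,x)-k_D(x)^\top(\sigma_0^2I+K_D)^{-1}k_D(x),\qquad c(D)=\{x\in\mathcal X:\kappa_D^{-1}(x)\le\eta\}.$$
For the empty list, $\kappa^{-1}_\emptyset(x)=k(x,x)$. We say that $D$ *covers* $x$ if $x\in c(D)$.

Write $k_x=k(\cdot,x)$ and $\Sigma_D=\sum_a k_{x_a}\otimes k_{x_a}$. The matrix inversion lemma gives the standard variational form (see [14])
$$\kappa_D^{-1}(x)=\langle k_x,(I+\sigma_0^{-2}\Sigma_D)^{-1}k_x\rangle=\sup_{\|g\|_D\le1}g(x)^2,\qquad \|g\|_D^2=\|g\|_{\mathcal H}^2+\sigma_0^{-2}\sum_a g(x_a)^2. \tag{2.2}$$
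Taking a Schur complement gives
$$\sigma_0^2+\kappa^{-1}_{D\setminus a}(x_a)=\frac{\det(\sigma_0^2I+K_D)}{\det(\sigma_0^2I+K_{D\setminus a})}=\frac1{[(\sigma_0^2I+K_D)^{-1}]_{aa}}, \tag{2.3}$$
where $D\setminus a$ is $D$ without its $a$th entry.

By (2.2), $\kappa_D^{-1}$ is nondecreasing in $\sigma_0^2$. Also by (2.2), $c$ is a *monotone rule*: a jointly measurable map from lists to sets that ignores order and satisfies $c(S)\subseteq c(D)$ whenever $S$ is a sublist of $D$.

The certificate of [1, Algorithm 3.2], at iteration $i$ with $N$ samples, is
$$\epsilon^i_{PB}=\frac{\bar r+\frac2N\log\frac{\pi^2i^2}{6\delta}}{1-F_1(1)},\qquad \bar r=\sup\Big\{\beta: D_{ber}(\hat r_Q\Vert\beta)\le\frac{\Gamma(D)+\log\frac{N+1}\delta}{N}\Big\}. \tag{2.4}$$
Here $1-F_1(1)=0.3173\ldots$, and $\hat r_Q\in[0,1]$ is an empirical stochastic risk whose value we will not need. The KL term is
$$\Gamma(D)=\operatorname{tr}\psi(\sigma_0^{-2}K_D),\qquad \psi(t)=\tfrac12\Big(\log(1+t)-\frac t{1+t}\Big).$$

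## 3. Christoffel Function Estimators of Support

Both of our analyses rest on the following notions.

**Definition 3.1.** A *deletion* removes from a list one entry that is covered by the other entries of that list. A *core* of $D$ is any sublist obtained by a sequence of deletions, and $s(D)$ is the size of a smallest core. A list is *irreducible* if no deletion is possible. The *leave-one-out dimension* $d_\eta$ is the supremum of the lengths of irreducible lists in $\mathcal X$.

A smallest core is irreducible, so $s(D)\le d_\eta$. The dimension depends only on $k$, $\mathcal X$, $\sigma_0$, and $\eta$. It is a relative of the star number [15] and the eluder dimension [16].

For $0\le s\le N$ and $\beta\in(0,1)$, put
$$\Psi_{s,N}(p)=\frac1N\sum_{h=s}^{N-1}\frac{\binom hs}{\binom Ns}(1-p)^{h-N},\qquad \bar\epsilon(s,N,\beta)=\sup\{p\in[0,1):\Psi_{s,N}(p)\le1/\beta\}.$$
This is the risk bound of [8], as used in [7, Theorem 1]. The function $\Psi_{s,N}(p)$ is nondecreasing in $p$ and nonincreasing in $s$. Hence $\bar\epsilon$ is nondecreasing in $s$.

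> **Algorithm 3.1.** Estimation of a support set with a certificate computed from cores.
>
> Inputs: $X$, $k$, $\sigma_0^2$, $\eta$, $\epsilon$, $\delta$, and sample sizes $0=N_0<N_1<N_2<\cdots$. Let $D_0$ be empty.
>
> For $i=1,2,\dots$:
> 1. Extend the data to $D_i=(x_1,\dots,x_{N_i})$, and set $\delta_i=\delta/(i^2(i+1))$.
> 2. For each $j=0,\dots,i-1$, start from $A=(x_{N_j+1},\dots,x_{N_i})$. While some entry $x_a$ of $A$ lies in $c(D_j\cup(A\setminus a))$, remove any such entry. Let $s_{ij}$ be the final size of $A$.
> 3. Set $\epsilon^i=\min_{j<i}\bar\epsilon(s_{ij},N_i-N_j,\delta_i)$.
> 4. If $\epsilon^i\le\epsilon$, return $c(D_i)$.

Deletions serve only to compute the certificate. The returned set uses all the data, as in [1].

### 3.1. A Posteriori PAC Analysis

**Theorem 3.2.** *For every kernel, every $P_X$, and every choice of deletions, the iterates of Algorithm 3.1, continued indefinitely, satisfy*
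$$\mathbb P\big(\forall i\ge1,\ P_X(c(D_i))\ge1-\epsilon^i\big)\ge1-\delta. \tag{3.1}$$
*Moreover:*

*(a) For every data sequence, $\epsilon^i\le(2d_\eta+2\log(1/\delta_i)+3)/N_i$. If $N_i=i\lceil1/\epsilon\rceil$, the algorithm stops within $\lceil4d_\eta+4\log(1/\delta)+27\rceil$ iterations.*

*(b) If $\eta\ge11\sigma_0^2$, then $\epsilon^i\le\epsilon_{PB}^i$ for every data sequence and every $i$.*

*(c) For all parameter values, with probability at least $1-\delta$,*
$$\epsilon^i\le4\,r(D_j)+\frac{4\log(1/\delta_i)+3}{N_i-N_j}\qquad\text{for all }j<i.$$

When $\eta<11\sigma_0^2$ we do not claim that $\epsilon^i\le\epsilon^i_{PB}$ on every sample. Part (c) still compares $\epsilon^i$ with the true risk at earlier iterations, and hence with every valid certificate for those iterations.

The proof uses three lemmas, which are proved in Appendix A. The first relates the risk to the size of a core. We use the convention $0\cdot\infty=0$.

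**Lemma 3.3.** *Let $c$ be any monotone rule, and let $D$ consist of $N\ge1$ iid samples. For $0\le h\le N$,*
$$\mathbb E\left[\frac{\binom h{s(D)}}{\binom N{s(D)}}\,(1-r(D))^{h-N}\right]\le1. \tag{3.2}$$
*Consequently, $\mathbb P\big(r(D)>\bar\epsilon(s(D),N,\beta)\big)\le\beta$.*

Next, we make the certificate explicit.

**Lemma 3.4.** $\bar\epsilon(s,N,\beta)\le(2s+2\log(1/\beta)+3)/N$.

Finally, we relate irreducible lists to the spectrum of the Gramian. Let $f_\lambda(t)=t/(t+\lambda)$.

**Lemma 3.5.** *If $W$ is irreducible and $\lambda\ge\sigma_0^2$, then $\operatorname{tr}f_\lambda(K_W)\ge|W|f_\lambda(\eta)$. If $W$ is also a sublist of $D$, then $\Gamma(D)\ge|W|\,\psi(\eta/\sigma_0^2)$.*

*Proof (of Theorem 3.2).* Fix $j<i$ and condition on $D_j$. The map $S\mapsto c(D_j\cup S)$ is a monotone rule, and step 2 computes a core of the next $N_i-N_j$ samples for this rule. By Lemma 3.3 and the monotonicity of $\bar\epsilon$ in $s$,
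$$\mathbb P\big(r(D_i)>\bar\epsilon(s_{ij},N_i-N_j,\delta_i)\big)\le\delta_i.$$
Since $\sum_i i\delta_i=\delta$, a union bound proves (3.1).

(a) The core for $j=0$ is irreducible, so $s_{i0}\le d_\eta$, and Lemma 3.4 gives the first claim. Since $1/\delta_i\le2i^3/\delta$, the same lemma gives
$$N_i\epsilon^i\le2s_{i0}+2\log(1/\delta)+6\log i+4.39. \tag{3.3}$$
We have $6\log i\le i/2+8.91$. The right side of (3.3) is therefore at most $i$ once $i\ge4d_\eta+4\log(1/\delta)+27$, and then $\epsilon^i\le\epsilon$.

(b) As $\epsilon^i\le1$, we may assume that $\epsilon^i_{PB}<1$. Write $N=N_i$ and $\gamma=(\Gamma(D_i)+\log\frac{N+1}\delta)/N$. For $\beta\ge\hat r_Q$ we have $D_{ber}(\hat r_Q\Vert\beta)\le-\log(1-\beta)$, so $\bar r\ge1-e^{-\gamma}$. The assumption $\epsilon^i_{PB}<1$ then forces $\gamma<0.383$, and in this range $1-e^{-\gamma}\ge0.83\gamma$. Substituting in (2.4) yields
$$N\epsilon^i_{PB}\ge2.6\,\Gamma(D_i)+8.9\log(1/\delta)+12.6\log i+4.9. \tag{3.4}$$
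So far we have not used the hypothesis on $\eta$. Under it, Lemma 3.5 gives $\Gamma(D_i)\ge s_{i0}\psi(11)\ge0.78\,s_{i0}$. Thus the right side of (3.4) exceeds that of (3.3).

(c) Let $e_{ij}$ count the samples $x_{N_j+1},\dots,x_{N_i}$ outside $c(D_j)$. Step 2 cannot stop while $A$ contains a point of $c(D_j)$, so $s_{ij}\le e_{ij}$. Given $D_j$, the variable $e_{ij}$ is binomial with mean $\nu=(N_i-N_j)r(D_j)$, and the conditional expectation of $\exp(e_{ij})$ is at most $\exp(2\nu)$. Hence $e_{ij}\le2\nu+\log(1/\delta_i)$ except with probability $\delta_i$. Lemma 3.4 and a union bound finish the proof. ∎

**Remark 3.6.** Applied to the rule $c$, Pick-to-Learn returns a sublist $T$ with $D\setminus T\subseteq c(T)$. It certifies $c(T)$, and hence the larger set $c(D)$, at level $\bar\epsilon(|T|,N,\beta)$. Any such $T$ is a core of $D$. Continuing the deletions from $T$ therefore gives a certificate for $c(D)$ that is never larger, at the same sample size and confidence. Section 4.3 shows that the gain is unbounded.

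### 3.2. A Priori PAC Analysis

Let $N^*(\epsilon,\delta)$ be the least $N$ for which $c(D)$ satisfies (2.1) for every $P_X$. By monotonicity, (2.1) then holds for all larger $N$.

**Theorem 3.7.** *Let $L=\log(1/\delta)$.*

*(a) For every kernel, every $P_X$, and every $d$ with $d_\eta\le d<N\epsilon$,*
$$\mathbb P(r(D)>\epsilon)\le\exp\big(-N\,D_{ber}(d/N\Vert\epsilon)\big). \tag{3.5}$$
*In particular,*
$$N^*(\epsilon,\delta)\le\left\lceil\frac{d_\eta+\sqrt{2d_\eta L}+L}{\epsilon}\right\rceil.$$

*(b) For every kernel with $d_\eta\ge12\omega$, and all $\epsilon,\delta\in(0,1/2)$,*
$$N^*(\epsilon,\delta)\ge\frac{d_\eta+L}{66\,\epsilon}.$$
*In particular, no sample size suffices if $d_\eta=\infty$.*

We call a kernel *nondegenerate* if $d_\eta\ge12\omega$. Some such condition is needed in (b), since for a constant kernel $N^*$ does not depend on $\epsilon$.

For the lower bound we follow the usual plan of placing most of the mass at one point. The difficulty is that repeated observations of that point lower $\kappa_D^{-1}$ elsewhere, while the entries of an irreducible list may exceed the threshold by arbitrarily little. The next lemma, proved in Appendix A, finds a point that can be observed any number of times without harm.

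**Lemma 3.8.** *Let $(w_1,\dots,w_d)$ be irreducible, with $d\ge12\omega$. There are an index $o$, a set $B$ of at least $d/4$ other indices, and functions $g_b\in\mathcal H$, $b\in B$, such that*
$$g_b(w_o)=0,\qquad g_b(w_b)^2>\eta\Big(\|g_b\|_{\mathcal H}^2+\sigma_0^{-2}\sum_{a\in B\setminus b}g_b(w_a)^2\Big).$$

*Proof (of Theorem 3.7).* (a) Let $q=d/(N\epsilon)\in[0,1)$, and write $s=s(D)$. Multiply (3.2) by $\binom Nh q^h(1-q)^{N-h}$ and sum over $h$. The identity $\binom Nh\binom hs/\binom Ns=\binom{N-s}{h-s}$ gives
$$\mathbb E\Big[q^{s}\Big(q+\frac{1-q}{1-r(D)}\Big)^{N-s}\Big]\le1.$$
The integrand is nonincreasing in $s$ and nondecreasing in $r(D)$. On the event $r(D)>\epsilon$ it is therefore at least
$$q^d\Big(\frac{1-q\epsilon}{1-\epsilon}\Big)^{N-d}=\exp\big(N D_{ber}(d/N\Vert\epsilon)\big),$$
which proves (3.5).

Now take $d=d_\eta$ and $t=N\epsilon$. The inequality $u\log(u/v)\ge u-v$ gives $ND_{ber}(d/N\Vert\epsilon)\ge t-d-d\log(t/d)$. For $d=0$ this lower bound is read as $t$, and the sample bound follows. For $d>0$ it increases in $t\ge d$. At $t=d+\sqrt{2dL}+L$ we have $t/d\le\exp\sqrt{2L/d}$, so it is at least $L$, as required.

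(b) Apply Lemma 3.8 to an irreducible list of length $d\ge12\omega$. Draw the index $o$ with probability $1-\mu$ and each $b\in B$ with probability $\mu/|B|$, and let $X$ be the corresponding point. Let $n_b$ count the draws of $b$ among $N$ samples. By (2.2), $w_b\notin c(D)$ whenever
$$n_b=0\quad\text{and}\quad\sum_{a\in B\setminus b}n_a\,g_b(w_a)^2\le\sum_{a\in B\setminus b}g_b(w_a)^2.$$
By Markov's inequality, each condition fails with probability at most $N\mu/|B|$.

Take $\mu=2\epsilon$ and $N\le d/(64\epsilon)$. The expected fraction of indices $b\in B$ with $w_b\in c(D)$ is then at most $1/4$. With probability at least $1/2$ this fraction is below $1/2$, in which case $r(D)>\epsilon$. Hence $64\epsilon N^*\ge d$.

Next take any $\mu\in(\epsilon,1)$. With probability $(1-\mu)^N$ all the $n_b$ vanish, and then $r(D)\ge\mu>\epsilon$. Letting $\mu\downarrow\epsilon$ shows that $(1-\epsilon)^{N^*}\le\delta$, so $2\epsilon N^*\ge L$. Add the two bounds and take the supremum over $d$. ∎

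**Remark 3.9.** The lower bound applies to every procedure that uses at most $N$ samples and returns a subset of $c(D)$. This includes any sublevel set, at level at most $\eta$, built from any subsample, however it is certified.

The coefficients of $d_\eta$ and $L$ in (a) cannot be lowered in general. Take $k(x,y)=xy$ on $\{0,1\}$, $\sigma_0=1$, and $\eta=1/(d+\frac12)$ for an integer $d\ge1$. Then $d_\eta=d$, and the point $1$ is missed exactly when it has been drawn fewer than $d$ times. The worst-case failure probability is thus $\mathbb P(\mathrm{Bin}(N,\epsilon)\le d-1)$, while (3.5) is the Chernoff bound for $\mathbb P(\mathrm{Bin}(N,\epsilon)\le d)$.

It remains to estimate $d_\eta$. Let the *approximate rank* $\rho(\theta)$ be the least rank of $k'$ over all decompositions $k=k'+k''$ into positive semidefinite kernels with $k''(x,x)\le\theta$ on $\mathcal X$.

**Proposition 3.10.** *For every kernel, $d_\eta\le\omega\rho(0)$. If $k$ is continuous, then*
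$$\tfrac13\,\omega\,\rho(2\eta)\le d_\eta\le6\,\omega\,\rho(\eta/2)<\infty.$$

The proof is in Appendix A. It follows that Algorithm 3.1, with the sample sizes of Theorem 3.2(a), terminates for every continuous kernel and every data sequence. Such a kernel is nondegenerate as soon as $\rho(2\eta)\ge36$.

### 3.3. A Priori PAC Analysis: the Polynomial Case

Let $z_m(x)$ be the vector of the $M=\binom{n+m}n$ monomials of degree at most $m$. The polynomial estimator of [1, Algorithm 3.3] is $\{x:C(x)\le\eta\}$, where
$$C(x)=z_m(x)^\top\Big(\sigma_0^2I+\frac1N\sum_{a=1}^Nz_m(x_a)z_m(x_a)^\top\Big)^{-1}z_m(x).$$

**Corollary 3.11.** *This estimator satisfies (3.5) with $d=\lfloor M(1+N/\eta)\rfloor$, provided $d<N\epsilon$. If $\eta\ge3M/\epsilon$, it solves Problem 1 whenever $N\ge(3M+4\log(1/\delta))/\epsilon$.*

*Proof.* Fix $N$. By (2.2), $\sigma_0^2C$ is the function $\kappa_D^{-1}$ for the kernel $z_m(x)^\top z_m(y)$ with noise parameter $N\sigma_0^2$. The threshold becomes $\sigma_0^2\eta$, so $\omega=1+N/\eta$, and $\rho(0)\le M$. Apply Proposition 3.10 and Theorem 3.7(a). For the last claim, note that
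$$d+\sqrt{2dL}+L\le\tfrac32d+2L\le\tfrac32M+\tfrac12N\epsilon+2L\le N\epsilon.\qquad∎$$

### 3.4. Numerical Considerations

By (2.3), the entries that may be deleted can be read from the diagonal of $(\sigma_0^2I+K)^{-1}$. Each deletion updates this inverse in $O(N^2)$ operations. One core therefore costs $O(N^3)$, the same order as evaluating $\Gamma(D)$ in (2.4). Step 2 may be restricted to any set of indices $j$ that contains $0$. Theorem 3.2 remains true, with (c) holding for the retained indices.

## 4. Examples

The figures in this section are evaluations of the bounds above, not simulations.

### 4.1. Reachability Benchmarks

The experiments in [1] estimate planar sets with $\epsilon=0.1$ and $\delta=10^{-9}$. For the polynomial estimator they take $\eta=\binom{2+2m}2/\epsilon$. The table compares their sample sizes with those given by Corollary 3.11.

| Example | $m$ | $\eta$ | VC bound [1] | PAC-Bayes [1] | Corollary 3.11 |
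|---|---|---|---|---|---|
| Duffing | 10 | 2310 | 70307 | 11000 | 2100 |
| Quadrotor | 4 | 450 | 14587 | 6000 | 1100 |
| Traffic | 10 | 2310 | 70307 | 10000 | 2100 |

Here $d=126$ for $m=10$ and $d=51$ for $m=4$. In both cases $ND_{ber}(d/N\Vert0.1)>21.4>\log10^9$. The VC column refers to a threshold chosen from the data. The last two columns refer to the same estimator, and the last is known before sampling and holds for every system.

An a priori bound also holds for the squared exponential kernel $\exp(-\|x-y\|^2/(2\ell^2))$ on a ball of radius $R$ about the origin. Truncate the power series of $\exp(x^\top y/\ell^2)$ at degree $m$. The remainder kernel has diagonal $\mathbb P(Y>m)$, where $Y$ is Poisson with mean $\|x\|^2/\ell^2$, and this is at most $\exp(2R^2/\ell^2-m)$. Hence
$$d_\eta\le6\omega\binom{n+m}n,\qquad m=\lceil2R^2/\ell^2+\log(2/\eta)\rceil,\quad 0<\eta<1.$$

### 4.2. Exponential Kernel

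Let $k(x,y)=e^{-\|x-y\|}$, let $X$ be uniform on $[0,1]^n$, and fix $\sigma_0$, $\eta$, and $\delta$. Theorem 3.7 and Proposition 3.10 certify a risk of $O(1/N)$. We show that $\epsilon_{PB}^i\ge c_0N^{-1/(n+1)}$, for some $c_0>0$, with probability tending to one. Related growth rates are known for the information gain [17].

Divide the cube into $J^n$ equal cells $Q$. Place in each a scaled copy $\varphi_Q$ of a fixed smooth bump, supported inside $Q$ and equal to one on the concentric cube of half the side. The Fourier transform of $k$ is proportional to $(1+\|\xi\|^2)^{-(n+1)/2}$. For $u=\sum a_Q\varphi_Q$, the Cauchy-Schwarz inequality therefore gives
$$\|u\|_{\mathcal H}^2\le C_0\|u\|_{L^2}\|u\|_{H^{n+1}}\le C_1J\sum_Qa_Q^2,$$
where $H^{n+1}$ is the Sobolev space and the constants depend only on $n$.

The number $n_Q$ of samples in the central cube of $Q$ has mean $N(2J)^{-n}$. Choose $J=\lfloor c_1N^{1/(n+1)}\rfloor$, with $c_1$ so small that this mean is at least $2\sigma_0^2C_1J$. By the Chebyshev and Markov inequalities, with probability tending to one, at least half of the cells have $n_Q\ge\sigma_0^2C_1J$.

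On the span of the bumps of these cells, $\sum_au(x_a)^2\ge\sigma_0^2\|u\|_{\mathcal H}^2$. So $\Sigma_D$, and hence $K_D$, has at least $J^n/2$ eigenvalues of size at least $\sigma_0^2$. Thus $\Gamma(D)\ge\psi(1)J^n/2$, and the claim follows from (3.4).

### 4.3. A Connected Support

Let $X$ be uniform on $[0,1]$, and take $k(x,y)=\max\{0,1-|x-y|/\ell\}$ with $\ell\le1$, $\sigma_0^2=0.01$, and $\eta=1/2$. A single sample covers all points within distance $\ell/4$. No list covers a point at distance $\ell$ or more from all its entries.

With probability at least $1-(N+1)e^{-N\ell/4}$, all $N+1$ spacings of the sample are at most $\ell/4$. On this event, deleting from left to right leaves a core of size one. By Lemmas 3.3 and 3.4, our certificate is then at most $(5+2\log(1/\delta))/N$.

On the same event, every point of $[0,1]$ lies within $5\ell/4$ of any Pick-to-Learn set $T$. Hence $|T|\ge0.4/\ell$, and its certificate is at least $|T|/N\ge0.4/(N\ell)$ [7, Theorem 1]. The ratio of the two certificates is unbounded as $\ell\to0$.

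## 5. Conclusion

For every nondegenerate kernel, the fixed-threshold Christoffel estimator has sample complexity $\Theta((d_\eta+\log(1/\delta))/\epsilon)$, with absolute constants. Algorithm 3.1 attains this order while remaining valid at every iteration, and it can stop earlier on favorable data. These results concern probabilistic accuracy, and we make no claim about the volume of the estimate.

Lemma 3.3 uses only monotonicity, so it also applies to estimators such as unions of balls. We have not determined the complexity of finding a smallest core, or the best constant in the lower bound for a given kernel.

## References

[1] A. Devonport, F. Yang, L. El Ghaoui, and M. Arcak, *Data-driven reachability analysis and support set estimation with Christoffel functions*, arXiv:2112.09995, 2021.

[2] J. B. Lasserre and E. Pauwels, *The empirical Christoffel function with applications in data analysis*, Adv. Comput. Math., 45 (2019).

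[3] A. Askari, F. Yang, and L. El Ghaoui, *Kernel-based outlier detection using the inverse Christoffel function*, arXiv:1806.06775, 2018.

[4] A. Tebjou, G. Frehse, and F. Chamroukhi, *Data-driven reachability using Christoffel functions and conformal prediction*, Proc. Mach. Learn. Res., 204 (2023).

[5] E. Dietrich, R. Devonport, S. Tu, and M. Arcak, *Data-driven reachability with scenario optimization and the holdout method*, IEEE CDC, 2025.

[6] E. Dietrich, H. Krasowski, and M. Arcak, *Probably approximately correct guarantees for data-driven reachability analysis: a theoretical and empirical comparison*, arXiv:2604.02953, 2026.

[7] D. Paccagnan, D. Marks, M. C. Campi, and S. Garatti, *Pick-to-Learn for systems and control: data-driven synthesis with state-of-the-art safety guarantees*, arXiv:2512.04781, 2025.

[8] M. C. Campi and S. Garatti, *Compression, generalization and learning*, J. Mach. Learn. Res., 24 (2023).

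[9] D. Paccagnan and M. Tirlea, *Preferent compression bounds are tight*, arXiv:2609.36030, 2026.

[10] S. Hanneke, *Refined error bounds for several learning algorithms*, J. Mach. Learn. Res., 17 (2016).

[11] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, *Optimal PAC bounds without uniform convergence*, IEEE FOCS, 2023.

[12] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, *Proper learning, Helly number, and an optimal SVM bound*, COLT, 2020.

[13] G. O. Berger, *Improved compression-based PAC bounds for general scenario decision making*, arXiv:2501.08884, 2025.

[14] E. Pauwels, F. Bach, and J.-P. Vert, *Relating leverage scores and density using regularized Christoffel functions*, NeurIPS, 2018.

[15] S. Hanneke and L. Yang, *Minimax analysis of active learning*, J. Mach. Learn. Res., 16 (2015).

[16] D. Russo and B. Van Roy, *Eluder dimension and the sample complexity of optimistic exploration*, NeurIPS, 2013.

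[17] D. Janz, A. Akhavan, and A. B. Tsybakov, *Maximum effective dimension and information gain*, arXiv:2608.24450, 2026.

[18] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math., 12 (1960).

## Appendix A. Proofs of Some Results in Section 3

*Proof of Lemma 3.3.* The case $h=N$ is trivial, so let $h<N$. Let $G$ be the event that $D$ has a core whose indices lie in $\{1,\dots,h\}$. We first show that
$$\mathbb E\big[\mathbf 1_G\,(1-r(D))^{h-N}\big]\le1. \tag{A.1}$$

Extend the sample to an infinite iid sequence. For a set $I\subset\{h+1,h+2,\dots\}$ of size $N-h$, let $D_I$ be the list with indices $\{1,\dots,h\}\cup I$. Let $E_I$ be the event that

1. $D_I$ has a core whose indices lie in $\{1,\dots,h\}$, and
2. $x_a\notin c(D_I)$ for every $a\notin I$ with $h<a<\max I$.

These events are pairwise disjoint. Suppose that $E_I$ and $E_{I'}$ both occur, with $I\ne I'$ and $\max I\le\max I'$. The set $I\setminus I'$ is nonempty, and all its indices are deleted on the way from $D_I$ to the core in condition 1. Let $a$ be the last of them to be deleted. At that moment the other remaining indices lie in $\{1,\dots,h\}\cup I'$, so $x_a\in c(D_{I'})$ by monotonicity. But $a\notin I'$ and $h<a<\max I'$, which contradicts condition 2 for $I'$.

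For each integer $t\ge0$ there are $\binom{N-h-1+t}t$ sets $I$ with $\max I=N+t$. For each of them, condition 2 involves $t$ samples independent of $D_I$, so $\mathbb P(E_I)=\mathbb E[\mathbf 1_G\,r(D)^t]$. Therefore
$$1\ge\sum_I\mathbb P(E_I)=\mathbb E\Big[\mathbf 1_G\sum_{t\ge0}\binom{N-h-1+t}t r(D)^t\Big].$$
The negative binomial series gives (A.1).

By exchangeability, (A.1) holds with any fixed $h$-subset of $\{1,\dots,N\}$ in place of $\{1,\dots,h\}$. The fraction of these subsets that contain a given core of size $s$ is $\binom hs/\binom Ns$. Averaging over subsets proves (3.2).

Averaging (3.2) over $h=0,\dots,N-1$ gives $\mathbb E\,\Psi_{s(D),N}(r(D))\le1$. If $r(D)>\bar\epsilon(s(D),N,\beta)$, then $\Psi_{s(D),N}(r(D))>1/\beta$. Markov's inequality completes the proof. ∎

*Proof of Lemma 3.4.* Let $t=2s+2\log(1/\beta)+3$. We may assume that $t<N$. Put $p=t/N$, $Y\sim\mathrm{Bin}(N,p)$, and $F=\mathbb P(Y\le s)$. Splitting according to the time of the $(s+1)$th success gives
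$$\mathbb P(Y>s)=\sum_{h=s}^{N-1}\binom hs p^{s+1}(1-p)^{h-s},$$
and hence
$$\Psi_{s,N}(p)=\frac{\mathbb P(Y>s)}{t\,\mathbb P(Y=s)}\ge\frac{1-F}{tF}.$$
Now $F\le e^s\,\mathbb Ee^{-Y}\le e^{s-5t/8}$, and $1+t\le8e^{(t-7)/8}<e^{3/2+t/8}$. Thus $(1+t)F<e^{s+3/2-t/2}=\beta$. It follows that $\Psi_{s,N}(p)>1/\beta$, so $\bar\epsilon(s,N,\beta)\le p$. ∎

*Proof of Lemma 3.5.* Raising the noise parameter to $\lambda$ keeps $W$ irreducible. By (2.3) with this noise parameter, the $a$th diagonal entry of $f_\lambda(K_W)=I-\lambda(\lambda I+K_W)^{-1}$ equals $f_\lambda(\kappa^{-1}_{W\setminus a}(w_a))$, which exceeds $f_\lambda(\eta)$. Summing over $a$ proves the first claim.

For the second, write $\psi(t/\sigma_0^2)=\chi(f_{\sigma_0^2}(t))$, where $\chi(u)=-\frac12(\log(1-u)+u)$ is convex and increasing on $[0,1)$. Jensen's inequality and the first claim give $\Gamma(W)\ge|W|\psi(\eta/\sigma_0^2)$. Since $\psi$ is nonnegative and increasing, eigenvalue interlacing gives $\Gamma(D)\ge\Gamma(W)$. ∎

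*Proof of Lemma 3.8.* Write $W=(w_1,\dots,w_d)$ and $p=\lceil2\omega\rceil\le3\omega$. Split the indices into a set $J$ of size $2p$ and its complement $A$, so that $|A|\ge d/2$.

Fix $b\in A$. Give $\mathcal H$ the Hilbert norm $\|\cdot\|$ defined in (2.2) by the sublist with indices $A\setminus b$. Let $v_a$ represent evaluation at $w_a$ in this inner product. For every $j\in J\cup\{b\}$ and all real coefficients $(t_a)_{a\in J\cup\{b\}}$, we claim that
$$\Big\|\sum_at_av_a\Big\|^2+\sigma_0^2\sum_{a\ne j}t_a^2\ge\eta\,t_j^2, \tag{A.2}$$
with strict inequality if $t_j\ne0$. Indeed, irreducibility provides $g$ with $\|g\|_{W\setminus j}\le1$ and $g(w_j)^2>\eta$. The claim follows from the Cauchy-Schwarz inequality applied to
$$t_jg(w_j)=\Big\langle g,\sum_at_av_a\Big\rangle-\sum_{a\ne j}t_ag(w_a).$$

Call $j\in J$ *bad for $b$* if $\|v_b-\alpha_jv_j\|^2\le\eta$ for some real $\alpha_j$. Suppose that $p$ indices are bad for $b$. With sums taken over these indices, put $u=\frac1p\sum_j\alpha_jv_j$ and $S=\sum_j\alpha_j^2$. By (A.2),
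$$\|v_b-u\|^2>\eta-\frac{\sigma_0^2S}{p^2},\qquad\|\alpha_jv_j-u\|^2\ge\frac{\eta(p-1)^2\alpha_j^2-\sigma_0^2(S-\alpha_j^2)}{p^2}.$$
Consequently,
$$\begin{aligned}\eta\ge\frac1p\sum_j\|v_b-\alpha_jv_j\|^2&=\|v_b-u\|^2+\frac1p\sum_j\|\alpha_jv_j-u\|^2\\&>\eta+\frac S{p^3}\big(\eta(p-1)^2-\sigma_0^2(2p-1)\big).\end{aligned}$$
This is impossible, since $(p-1)^2>p(p-2)\ge2p\sigma_0^2/\eta$.

Thus fewer than half of the indices in $J$ are bad for any given $b$. By double counting, some $o\in J$ is bad for fewer than half of the indices in $A$. Let $B$ consist of the other indices in $A$, so that $|B|\ge d/4$.

For $b\in B$, let $g_b$ be the component of $v_b$ orthogonal to $v_o$, in the inner product attached to $b$. Then $g_b(w_o)=0$ and $g_b(w_b)=\|g_b\|^2>\eta$. Hence $g_b(w_b)^2>\eta\|g_b\|^2$, which implies the stated inequality because $B\subseteq A$. ∎

*Proof of Proposition 3.10.* Let $W$ be irreducible of length $d\ge1$. Write $K_W=K'+K''$ according to a decomposition attaining $\rho(\theta)$. Weyl's inequality, the bound $f_\lambda\le1$, and the concavity of $f_\lambda$ give
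$$\operatorname{tr}f_\lambda(K_W)\le\rho(\theta)+\operatorname{tr}f_\lambda(K'')\le\rho(\theta)+d\,f_\lambda(\theta).$$
By Lemma 3.5, $d\,(f_\lambda(\eta)-f_\lambda(\theta))\le\rho(\theta)$ for all $\lambda\ge\sigma_0^2$. Taking $\theta=0$ and $\lambda=\sigma_0^2$ gives $d\le\omega\rho(0)$. Taking $\theta=\eta/2$ and $\lambda=\sigma_0^2+\eta$ gives $d\le6\omega\rho(\eta/2)$, because
$$f_\lambda(\eta)-f_\lambda(\eta/2)=\frac{\lambda\eta/2}{(\lambda+\eta)(\lambda+\eta/2)}\ge\frac\eta{6\lambda}=\frac1{6\omega}.$$

If $k$ is continuous, then $\{k_x:x\in\mathcal X\}$ is compact in $\mathcal H$. Projecting onto the span of a finite $\sqrt\theta$-net shows that $\rho(\theta)<\infty$ for every $\theta>0$.

For the lower bound we maximize a determinant, as in optimal design [18]. Let
$$\Delta(W)=\frac{\det(\sigma_0^2I+K_W)}{(\sigma_0^2+\eta)^{|W|}}.$$
By (2.3), deletions do not decrease $\Delta$. Its supremum over all lists therefore equals its supremum over lists of length at most $d_\eta$, and by compactness this is attained at some such $W$. Appending a point cannot increase $\Delta(W)$, so (2.3) gives $\kappa_W^{-1}\le\eta$ on $\mathcal X$.

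Let $\Pi$ project onto the eigenvectors of $\Sigma_W$ with eigenvalue greater than $\sigma_0^2$. By (2.2), $\|(I-\Pi)k_x\|_{\mathcal H}^2\le2\kappa_W^{-1}(x)\le2\eta$, so $\rho(2\eta)\le\operatorname{rank}\Pi$. Moreover, $\operatorname{rank}\Pi\le|W|$, and
$$\operatorname{rank}\Pi\le2\operatorname{tr}f_{\sigma_0^2}(\Sigma_W)=\frac2{\sigma_0^2}\sum_a\kappa_W^{-1}(w_a)\le\frac{2\eta|W|}{\sigma_0^2}.$$
Together these give $\omega\rho(2\eta)\le3|W|\le3d_\eta$. ∎
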